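\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}

\title{A Short Proof of the Robust Greedy Guarantee\\ for Few-Shot Example Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A stratified greedy rule can choose which text-to-SQL queries to annotate by maximizing information gain under a Gaussian process whose kernel is only a guess. \citet{pourhabib2026} proved that this rule attains half of the true optimum up to an additive spectral term, provided a certain residual lies below the noise floor. We derive the theorem from one determinant inequality that involves no constants: if $I \preceq M \preceq N$ and $G$ is chosen greedily for $N$, then $\det M_O \le \det M_G \det N_G$ for every feasible set $O$. The inequality follows from completing a square and swapping one element at a time. The proof is self-contained, and it gives more than the original. The condition on the residual disappears, and the additive term is never larger.
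\end{abstract}

\section{Introduction}

A few-shot text-to-SQL system depends on a bank of questions for which an expert has written the SQL. Experts are costly, so only a few questions can be annotated. The SHARP algorithm of \citet{pourhabib2026} picks them greedily, at most one per semantic cluster, by their information gain under a surrogate Gaussian process (GP). The main guarantee of that paper, its Theorem~3, bounds the loss when the surrogate kernel is not the true one.

The existing proof has four stages. It computes marginal gains by the entropy chain rule. It establishes monotonicity and submodularity by Gaussian block conditioning. It compares true and assumed marginal gains in a three-part lemma, based on a Fourier representation of the prediction error. Finally, it matches the optimal set to the greedy set and repeats the analysis of \citet{fisher1978} with an error at every step.

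Our proof does not treat SHARP as an approximate greedy algorithm for the true objective. After rescaling, SHARP is an \emph{exact} greedy algorithm for a matrix that dominates the true one, and domination is all that the combinatorial argument needs. A ratio of consecutive principal minors is the minimum of a quadratic form, so it falls when the conditioning set grows and rises when the matrix grows (Lemma~\ref{lem:pivot}). This one fact handles both diminishing returns and the change of kernel, and it yields the determinant inequality in a single line of estimates (Lemma~\ref{lem:two}). The upper spectral bound enters afterwards, on the selected set alone.

Our theorems are numbered as in \citet{pourhabib2026}. Theorem~\ref{thm:robust} is the main result. The other two, on hardness and on a correctly specified kernel, follow from the same lemmas and are included for completeness.

\section{Problem Formulation}
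\label{sec:formulation}

A finite pool $\C$ of embedded queries is partitioned into non-empty clusters $C_1, \dots, C_K$. Given a budget $B \le K$, the feasible sets are
\[
    \I = \{ S \subseteq \C : |S| \le B,\ \ |S \cap C_k| \le 1 \text{ for all } k \}.
\]
Annotating $x$ reveals $Y_x = f(x) + \epsilon_x$. Here $f$ is a GP with kernel $\K$, and the $\epsilon_x \sim \mathcal{N}(0, \sigma^2(x))$ are independent of each other and of $f$, with $\sigma^2(x) > 0$. Put $\Lambda = \mathrm{diag}(\sigma^2(x))_{x \in \C}$ and $\sigma^2_{\min} = \min_{x \in \C} \sigma^2(x)$.

We identify a kernel with its matrix on $\C$. We write $M_S$ for the principal submatrix of $M$ on $S$, with $\det M_\emptyset = 1$, and $M \preceq N$ when $N - M$ is positive semidefinite. The sets $S \cup \{x\}$ and $S \setminus \{x\}$ are written $S + x$ and $S - x$.

The objective is the information gain $F_\K(S) = I(Y_S; f_\C) = H(Y_S) - H(\epsilon_S)$. The two Gaussian vectors have covariances $\K_S + \Lambda_S$ and $\Lambda_S$, so
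\begin{equation}
    F_\K(S) = \tfrac12 \log \det M[\K]_S, \qquad \text{where } M[\K] = I + \Lambda^{-1/2} \K \Lambda^{-1/2} \succeq I. \label{eq:objective}
\end{equation}
Let $OPT_\K = \max_{S \in \I} F_\K(S)$. Computing it is hard.

\begin{theorem}[Hardness of Exact Selection]
\label{thm:hard}
Let $B = K$. Given the clusters, a rational positive-definite $\K$, rational noise variances and a rational $\tau$, it is NP-complete to decide whether some $S \in \I$ has $\det(I + \Lambda_S^{-1} \K_S) \ge \tau$.
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}.

\section{The SHARP Algorithm}
\label{sec:algorithm}

For a positive-definite matrix $M$ and $x \notin S$, define the \emph{pivot}
\[
    \delta_M(x \mid S) = \frac{\det M_{S+x}}{\det M_S}.
\]
Clearly $\delta_I = 1$, and $\delta_{cM} = c\,\delta_M$ for $c > 0$.

\begin{lemma}[Pivots as Minima]
\label{lem:pivot}
For positive-definite $M$ and $x \notin S$,
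\begin{equation}
    \delta_M(x \mid S) = M_{xx} - M_{xS} M_S^{-1} M_{Sx} = \min\{ v^\top M v : v_x = 1,\ v = 0 \text{ outside } S + x \}. \label{eq:min}
\end{equation}
Consequently,
\begin{equation}
    \delta_M(x \mid U) \le \delta_N(x \mid S) \qquad \text{whenever } M \preceq N,\ \ S \subseteq U,\ \ x \notin U. \label{eq:mono}
\end{equation}
\end{lemma}

Let $P_\K(x \mid S) = \K_{xx} - \K_{xS}(\K_S + \Lambda_S)^{-1} \K_{Sx}$ be the posterior variance of $f(x)$ given $Y_S$. Substituting $M[\K]$ in the middle expression of Equation~\eqref{eq:min} gives
\begin{equation}
    \delta_{M[\K]}(x \mid S) = 1 + P_\K(x \mid S)/\sigma^2(x). \label{eq:score}
\end{equation}
The right side is the score that SHARP maximizes, so the algorithm can be described by pivots.

\paragraph{Greedy selection for a matrix $N$.} Start from $S_0 = \emptyset$. For $i = 1, \dots, B$, let $x_i$ maximize $\delta_N(x \mid S_{i-1})$ over all $x$ in the clusters that $S_{i-1}$ does not meet, with ties broken arbitrarily, and put $S_i = S_{i-1} + x_i$. Return $G = S_B$.

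\medskip
SHARP with surrogate kernel $\Phi$ is greedy selection for $M[\Phi]$, or equally for any positive multiple of it. For every positive-definite $M$, the pivots along the run telescope:
\begin{equation}
    \det M_G = \prod_{i=1}^B \delta_M(x_i \mid S_{i-1}). \label{eq:product}
\end{equation}

\section{Theoretical Results}
\label{sec:theory}

Both approximation guarantees come from the next inequality, in which one matrix makes the choices and another evaluates them.

\begin{lemma}[Greedy Selection for a Dominating Matrix]
\label{lem:two}
Let $I \preceq M \preceq N$, and let $G$ be returned by greedy selection for $N$. Then
\[
    \det M_O \le \det M_G \cdot \det N_G \qquad \text{for every } O \in \I.
\]
\end{lemma}

The proof turns $O$ into $G$ by $B$ swaps. The $i$th swap divides the $M$-determinant by at most the $i$th greedy pivot of $N$, and these pivots multiply to $\det N_G$.

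\subsection{The Ideal Covariance Setting}

Taking $M = N = M[\K]$ in Lemma~\ref{lem:two} and then taking logarithms proves the following.

\begin{theorem}[Guarantee for the True Kernel]
\label{thm:ideal}
For any positive-semidefinite $\K$, the output $G$ of SHARP run with $\K$ satisfies $F_\K(G) \ge \frac12 OPT_\K$.
\end{theorem}

\subsection{Robustness to Covariance Misspecification}

Now let the true kernel $\K^*$ and the surrogate $\Phi$ be stationary on $\mathbb{R}^d$, with spectral densities $\hat\K^*$ and $\hat\Phi$. Thus $\Phi(x, x') = \int e^{i\omega^\top(x - x')} \hat\Phi(\omega)\, d\omega$, and likewise for $\K^*$. The assumption is that of \citet{pourhabib2026}.

\begin{assumption}[Spectral Misspecification]
\label{ass:spectral}
There are constants $0 < c_1 \le 1 \le c_2$ and $s \ge 0$ such that $\hat\K^*_s(\omega) := (1 + \|\omega\|^2)^s\, \hat\K^*(\omega)$ is integrable and
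\[
    c_1 \hat\K^*(\omega) \le \hat\Phi(\omega) \le c_2 \hat\K^*_s(\omega) \qquad \text{for all } \omega \in \mathbb{R}^d.
\]
\end{assumption}

Let $\K^*_s$ be the kernel with spectral density $\hat\K^*_s$. The \emph{roughening residual} is
\[
    \bar R_s = \max_{S \in \I,\ x \notin S} \big[ P_{\K^*_s}(x \mid S) - P_{\K^*}(x \mid S) \big].
\]
The choice $S = \emptyset$ shows that $\bar R_s \ge \int (\hat\K^*_s - \hat\K^*) \ge 0$.

\begin{theorem}[Robust Guarantee without a Noise-Floor Condition]
\label{thm:robust}
Under Assumption~\ref{ass:spectral}, the output $G$ of SHARP run with $\Phi$ satisfies
\begin{equation}
    F_{\K^*}(G) \ge \tfrac12 \big( OPT_{\K^*} - B\eta' \big), \qquad \eta' = \tfrac12 \log\frac{c_2}{c_1} + \tfrac12 \log\Big(1 + \frac{\bar R_s}{\sigma^2_{\min}}\Big). \label{eq:main}
\end{equation}
In particular, if $c_2 \bar R_s < \sigma^2_{\min}$, the bound holds with $\eta'$ replaced by
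\[
    \eta = \tfrac12 \log\frac{c_2}{c_1} - \tfrac12 \log\Big(1 - \frac{c_2 \bar R_s}{\sigma^2_{\min}}\Big) \;\ge\; \eta'.
\]
\end{theorem}

The second statement is exactly Theorem~3 of \citet{pourhabib2026}. That paper suggests that its condition $c_2 \bar R_s < \sigma^2_{\min}$ is necessary for an additive bound, but Equation~\eqref{eq:main} holds without it. The condition arises there because the residual is subtracted from a lower bound, which must then stay positive. Here the residual is added to a pivot that is already at least $1$.

\begin{remark}[Previously Annotated Queries]
In practice each batch is conditioned on a set $D$ of earlier annotations. To cover this, adjoin $D$ to the index set, with its own noise variances. Then read $\det M_S$ as $\det M_{D \cup S} / \det M_D$, and condition every pivot and posterior variance on $D$ as well. The proofs of Lemma~\ref{lem:two} and Theorems~\ref{thm:ideal} and~\ref{thm:robust} are unchanged.
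\end{remark}

\paragraph{Relation to earlier work.} The closest work is \citet{pourhabib2026}, which supplies the model, the algorithm, the residual and the statements reproved here. The tools we use are classical. (i)~Equation~\eqref{eq:min} is the variational description of the Schur complement \citep{anderson1971, zhang2005}, and the original proof uses a Fourier form of it to compare posterior variances. The case $M = N$ of Equation~\eqref{eq:mono} is the submodularity of log-determinants; see \citet{friedland2013} and \citet{ipsen2026} for its connection with greedy pivoting. (ii)~The factor $\frac12$ is due to \citet{fisher1978}, and \citet{goundan2007} extend it to inexact greedy steps. (iii)~Replacing optimal elements by greedy ones, one at a time, is a standard device; see \citet{lehmann2006} and \citet[Section~3]{buchbinder2018}. (iv)~The hardness proof combines the diagonally dominant encoding of a graph used by \citet{ko1995} with the conflict graph of a formula \citep{karp1972}. What this note adds is the reduction of the robust guarantee to Lemma~\ref{lem:two}, and the removal of the noise-floor condition that results.

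\paragraph{Numerical diagnostics.} For a Mat\'ern-$3/2$ truth in $30$ dimensions, \citet{pourhabib2026} reports $\frac12 \log(c_2/c_1) = 6.83$, $\sigma^2_{\min} = 0.03$ and $B = 5$, with $\bar R_s = 23.7$ on an enterprise pool and $1.38$ on BIRD. The original theorem does not apply to these values. Equation~\eqref{eq:main} does, with $B\eta' \approx 51$ and $44$ nats. The reported objectives are below $9$ nats, so the bound is now finite on these pools but is still too weak to certify the selections.

\section{Conclusion}

The robust guarantee for SHARP splits into two independent steps. The lower spectral bound makes the rescaled surrogate dominate the truth, which bounds the optimum by two determinants of the selected set. The upper spectral bound compares those two determinants. Neither step needs the residual to be small.

\appendix

\section{Proofs of Main Results}
\label{app:proofs}

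\begin{proof}[Proof of Lemma~\ref{lem:pivot}]
Put $w = M_S^{-1} M_{Sx}$ and $p = M_{xx} - M_{xS} w$. In $M_{S+x}$, subtract from column $x$ the combination of the other columns with weights $w$. This leaves only the diagonal entry $p$ in that column, so $\det M_{S+x} = p \det M_S$. For $v$ as in Equation~\eqref{eq:min}, completing the square gives
\[
    v^\top M v = p + (v_S + w)^\top M_S (v_S + w),
\]
whose minimum is $p$. Equation~\eqref{eq:mono} follows because its left side minimizes a smaller form over a larger set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Since $I \preceq M$, Equation~\eqref{eq:mono} shows that every pivot of $M$ is at least $1$. Adding elements to $O$ therefore cannot lower $\det M_O$, and we may assume $|O| = B$.

Starting from $T_0 = O$, we construct feasible sets $T_i \supseteq S_i$ of size $B$, so that $T_B = G$. Given $T_{i-1}$, let $y$ be its element in the cluster of $x_i$ if it has one, and any element of $T_{i-1} \setminus S_{i-1}$ otherwise. In both cases $y \in T_{i-1} \setminus S_{i-1}$, so $y$ was a candidate at step $i$. The set $U = T_{i-1} - y$ contains $S_{i-1}$ and misses the cluster of $x_i$, so we may take $T_i = U + x_i$. Then
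\[
    \frac{\det M_{T_{i-1}}}{\det M_{T_i}}
    = \frac{\delta_M(y \mid U)}{\delta_M(x_i \mid U)}
    \le \delta_M(y \mid U)
    \le \delta_N(y \mid S_{i-1})
    \le \delta_N(x_i \mid S_{i-1}),
\]
where the last two steps are Equation~\eqref{eq:mono} and the greedy rule. Multiply over $i$ and apply Equation~\eqref{eq:product} to $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Put $M = M[\K^*]$, $N = M[\Phi]/c_1$, $\kappa = c_2/c_1$ and $r = \bar R_s / \sigma^2_{\min}$. A kernel $\K$ with a spectral density satisfies $u^\top \K u = \int |\sum_x u_x e^{i\omega^\top x}|^2\, \hat\K(\omega)\, d\omega$, so Assumption~\ref{ass:spectral} gives $c_1 \K^* \preceq \Phi \preceq c_2 \K^*_s$. As $c_1 \le 1 \le c_2$, it follows that
\[
    I \preceq M \preceq N \preceq \kappa\, M[\K^*_s].
\]
For $S \in \I$ and $x \notin S$, Equations~\eqref{eq:mono} and~\eqref{eq:score} and the bound $\delta_M \ge 1$ now give
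\[
    \delta_N(x \mid S) \le \kappa\, \delta_{M[\K^*_s]}(x \mid S) \le \kappa \big( \delta_M(x \mid S) + r \big) \le \kappa (1 + r)\, \delta_M(x \mid S).
\]
The set $G$ is greedy for $N$, so by Lemma~\ref{lem:two} and Equation~\eqref{eq:product}, every $O \in \I$ satisfies
\[
    \det M_O \le \det M_G \cdot \det N_G \le \big( \kappa (1 + r) \big)^B (\det M_G)^2.
\]
Taking $\frac12 \log$ gives $OPT_{\K^*} \le B\eta' + 2 F_{\K^*}(G)$, which is Equation~\eqref{eq:main}. Finally, $(1 + r)(1 - c_2 r) \le 1 - r^2 \le 1$, so $\eta' \le \eta$ whenever $c_2 r < 1$.
\end{proof}

\section{Proof of the Hardness Result}
\label{app:hard}

Nothing in Appendix~\ref{app:proofs} depends on this section.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Rational determinants can be computed in polynomial time, so the problem is in NP. For hardness, take an instance of the NP-complete problem \textsc{3-Sat} \citep{karp1972} with $K$ clauses. Let $\C$ be its $n$ literal occurrences, clustered by clause. Let $A_{xy} = 1$ if $x$ and $y$ are complementary literals, and $A_{xy} = 0$ otherwise. Set $\Lambda = I$, $\tau = (n+1)^K$ and $\K = nI + A$, which is positive definite by strict diagonal dominance.

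By Equation~\eqref{eq:min}, each pivot $\delta_M(x \mid S)$ of $M = I + \K$ is at most $n + 1$, with equality exactly when $A_{Sx} = 0$. A principal minor is a product of pivots, so $S \in \I$ has $\det M_S \ge \tau$ if and only if $|S| = K$ and $A_S = 0$. Such a set is a consistent choice of one literal from each clause, and one exists exactly when the formula is satisfiable.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson(1971)]{anderson1971}
W.~N. Anderson, Jr.
\newblock Shorted operators.
\newblock \emph{SIAM Journal on Applied Mathematics}, 20:520--525, 1971.

\bibitem[Buchbinder et~al.(2018)]{buchbinder2018}
N.~Buchbinder, M.~Feldman, and M.~Garg.
\newblock Deterministic $(1/2+\varepsilon)$-approximation for submodular maximization over a matroid.
\newblock arXiv:1807.05532, 2018.

\bibitem[Fisher et~al.(1978)]{fisher1978}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey.
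\newblock An analysis of approximations for maximizing submodular set functions---II.
\newblock \emph{Mathematical Programming Study}, 8:73--87, 1978.

\bibitem[Friedland and Gaubert(2013)]{friedland2013}
S.~Friedland and S.~Gaubert.
\newblock Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications.
\newblock \emph{Linear Algebra and its Applications}, 438(10):3872--3884, 2013.

\bibitem[Goundan and Schulz(2007)]{goundan2007}
P.~R. Goundan and A.~S. Schulz.
\newblock Revisiting the greedy approach to submodular set function maximization.
\newblock Optimization Online, 2007.

\bibitem[Ipsen and Saibaba(2026)]{ipsen2026}
I.~C.~F. Ipsen and A.~K. Saibaba.
\newblock Revisiting column subset selection through the lens of submodularity.
\newblock arXiv:2607.13823, 2026.

\bibitem[Karp(1972)]{karp1972}
R.~M. Karp.
\newblock Reducibility among combinatorial problems.
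\newblock In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem[Ko et~al.(1995)]{ko1995}
C.-W. Ko, J.~Lee, and M.~Queyranne.
\newblock An exact algorithm for maximum entropy sampling.
\newblock \emph{Operations Research}, 43(4):684--691, 1995.

\bibitem[Lehmann et~al.(2006)]{lehmann2006}
B.~Lehmann, D.~Lehmann, and N.~Nisan.
\newblock Combinatorial auctions with decreasing marginal utilities.
\newblock \emph{Games and Economic Behavior}, 55(2):270--296, 2006.

\bibitem[Pourhabib(2026)]{pourhabib2026}
A.~Pourhabib.
\newblock Robust active learning for few-shot example selection in text-to-SQL.
\newblock arXiv:2606.10125, 2026.

\bibitem[Zhang(2005)]{zhang2005}
F.~Zhang, editor.
\newblock \emph{The Schur Complement and Its Applications}.
\newblock Springer, 2005.

\end{thebibliography}

\end{document}
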